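\documentclass[10pt]{amsart}

\usepackage[letterpaper,textwidth=6in,textheight=8in,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Nbar}{\overline{\mathbb N}}
\newcommand{\E}{\mathbb E}
\newcommand{\J}{\mathcal J}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Qcal}{\mathcal Q}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hell}{\mathrm{Hell}}
\newcommand{\BL}{\mathrm{BL}}

\title[Kernel convergence without compact containment]{Kernel Convergence without Compact Containment: A Short Proof of Resolution Stability for Metropolized Hamiltonian Proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

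\begin{abstract}
Metropolized Hamiltonian proposals can be stable under model refinement even when the gradients of the potentials diverge. Deng and Yang proved that, if the potentials and proposal fields converge locally uniformly to continuous limits, then the proposals, acceptance probabilities, and Metropolis kernels converge uniformly on admissible compact sets. Admissibility confines every stage of the trajectories, at all fine resolutions, to one compact set, through which uniform errors are propagated. We give a shorter proof that needs neither the confinement nor the error propagation. Once the resolution is treated as a variable, the entire Metropolis step is a composition of maps that are continuous at infinite resolution. All the limits then follow together from compactness of the set of starting points. On Euclidean space the theorem therefore holds for every compact set. On a constrained domain it suffices that the limiting trajectories stay in the domain.
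\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Hamiltonian Monte Carlo combines a leapfrog trajectory with a Metropolis test \cite{DuaneEtAl1987}. The test preserves the target because the proposal is a volume-preserving involution, so the field driving the trajectory need not be the gradient of the potential; see Tierney \cite{Tierney1998} and Glatt-Holtz et al. \cite{GlattHoltzEtAl}. This freedom matters for rough targets. Plech\'a\v{c} and Simpson \cite{PlechacSimpson} showed that bounded oscillations of short wavelength can stall Langevin proposals, whereas proposals that ignore those oscillations remain robust.

Deng and Yang \cite{DengYang2026} studied what happens as more and more scales of a rough potential are resolved. In their Weierstrass model the potentials $U_N$ converge and the derivatives $U_N'$ do not, but difference quotients at a fixed scale give convergent proposal fields $G_N$. Their central resolution-stability result \cite[Theorems~3.3 and~3.4]{DengYang2026} passes from convergence of $G_N$ and $U_N$ to convergence of the proposals, acceptance probabilities, and kernels. This is the theorem whose proof we simplify.

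Their argument is uniform at every stage. It assumes a compact set containing all intermediate states at all large resolutions \cite[Definition~3.2]{DengYang2026}. Uniform continuity on that set carries the error through the leapfrog steps and then through the Hamiltonian. A Lipschitz bound transfers it to the acceptance probability, and a decomposition of the kernel difference completes the proof.

We instead let $N$ range over $\Nbar=\N\cup\{\infty\}$ and prove that
$$
(N,z)\longmapsto(\text{proposal},\ \text{acceptance probability},\ \text{transition law})
$$
is continuous at the single point $(\infty,z)$. To check continuity of a composition at a point, one only needs to know where that point is sent. Hence only the limiting trajectory has to be located, and no error has to be tracked. The device is classical: it is \emph{continuous convergence}, in the sense of Hahn and Carath\'eodory; see \cite{Caratheodory1929} and \cite[Chapter~3]{Remmert1991}. Karr \cite{Karr1975} used the corresponding notion for transition kernels to obtain weak limits of Markov chains. No theorem from these works is needed below.

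The contribution is twofold. First, this device reduces the theorem of Deng and Yang to the continuity of a composition and one subsequence extraction. Second, it removes their admissibility hypothesis, leaving only the requirement that the limiting trajectories lie where the other hypotheses hold.

Section~\ref{sec:rough} recalls the rough model that motivates the theorem. Section~\ref{sec:kernels} defines the sampler and proves the theorem, and Section~\ref{sec:conclusion} concludes. The new proof occupies Section~\ref{subsec:convergence} and uses only the definitions \eqref{eq:stages}--\eqref{eq:kernel}. The companion results of \cite{DengYang2026} on forces, posteriors, and exactness are included with their standard arguments, for which we claim no novelty.

\section{Rough targets and their proposal fields}
\label{sec:rough}

This section describes a family whose potentials and finite-scale fields converge although its classical forces do not. It supplies the principal example for Section~\ref{sec:kernels}.

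\subsection{Finite-scale and classical forces in the Weierstrass hierarchy}
\label{subsec:weierstrass}

Fix $0<a<1<b$, $\kappa\in\R$, a bounded one-periodic function $\phi$, and a baseline potential $V$ on $(0,\infty)$. Put
$$
W_N(x)=\sum_{n=0}^{N}a^n\phi(b^nx),
\qquad
W=\lim_{N\to\infty}W_N,
\qquad
U_N=V+\kappa W_N.
$$
Then $\|W_N-W_{N-1}\|_\infty\leq a^N\|\phi\|_\infty$ and $\|W_N-W\|_\infty\leq a^{N+1}\|\phi\|_\infty/(1-a)$. For $c>1$ and $\delta\neq0$, the Jackson and additive quotients
$$
\J_cf(x)=\frac{f(cx)-f(x)}{(c-1)x},
\qquad
\Delta_\delta f(x)=\frac{f(x+\delta)-f(x)}{\delta}
$$
satisfy $x|\J_cf(x)|\leq2\|f\|_\infty/(c-1)$ and $|\Delta_\delta f(x)|\leq2\|f\|_\infty/|\delta|$. Taking $f=W_N-W$ shows that, for $V\in C^1$, the fields
\begin{equation}
G_N=V'+\kappa\J_cW_N
\qquad\text{or}\qquad
G_N=V'+\kappa\Delta_\delta W_N
\label{eq:split-fields}
\end{equation}
converge locally uniformly on $(0,\infty)$ at rate $O(a^N)$, as do the potentials. All the limits are continuous if $\phi$ is.

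Now suppose that $\phi\in H^1_{\mathrm{per}}(0,1)$ is nonconstant and $ab>1$. Since $W_N'(x)-W_{N-1}'(x)=(ab)^N\phi'(b^Nx)$,
\begin{equation}
\|W_N'-W_{N-1}'\|_{L^2(0,1)}=(ab)^N\zeta_N,
\qquad
\zeta_N^2=b^{-N}\int_0^{b^N}|\phi'(u)|^2\,du.
\label{eq:force-growth}
\end{equation}
The integral covers between $\lfloor b^N\rfloor$ and $\lceil b^N\rceil$ periods. Thus $\zeta_N\to\|\phi'\|_{L^2(0,1)}>0$, with equality for all $N$ if $b$ is an integer, and the classical-force increments diverge.

\subsection{Posterior convergence}

Convergence of the targets is unaffected by this divergence. It follows from a familiar comparison of densities; compare \cite[Lemma~2.1]{PlechacSimpson} and \cite[Theorem~2.5]{DengYang2026}.

\begin{proposition}[Bounded likelihood perturbations]
\label{prop:posterior}
Let $\pi=Z^{-1}e^{-\Lcal}\mu_0$ be a probability measure, and suppose $\|\Lcal_N-\Lcal\|_{L^\infty(\mu_0)}\leq\varepsilon$. Then $Z_N=\int e^{-\Lcal_N}d\mu_0$ lies in $[e^{-\varepsilon}Z,e^{\varepsilon}Z]$, and $\pi_N=Z_N^{-1}e^{-\Lcal_N}\mu_0$ satisfies
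\begin{gather*}
\|\pi_N-\pi\|_{\TV}\leq\frac{e^{2\varepsilon}-1}{2},
\qquad
d_{\Hell}(\pi_N,\pi)\leq\frac{e^{\varepsilon}-1}{\sqrt2},
\\
|\E_{\pi_N}Q-\E_\pi Q|\leq(e^{2\varepsilon}-1)\|Q\|_\infty
\quad\text{for bounded measurable }Q.
\end{gather*}
\end{proposition}

\begin{proof}
The identity $Z_N/Z=\E_\pi e^{\Lcal-\Lcal_N}$ gives the first claim. Hence $\rho=d\pi_N/d\pi$ satisfies $|\log\rho|\leq2\varepsilon$, and $|\rho^t-1|\leq e^{2t\varepsilon}-1$ for $t>0$. The three quantities to be bounded are $\frac12\E_\pi|\rho-1|$, $[\frac12\E_\pi(\rho^{1/2}-1)^2]^{1/2}$, and $|\E_\pi[Q(\rho-1)]|$.
\end{proof}

When $e^{-V}$ is integrable, the choice $\mu_0\propto e^{-V}dx$ and $\Lcal_N=\kappa W_N$ gives errors of order $O(a^N)$.

\section{Resolution stability of Metropolized dynamics}
\label{sec:kernels}

This section treats general potentials and fields in any dimension. We define the sampler, prove the convergence theorem, and then compare with the classical half-kick.

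\subsection{Shear proposals and exactness}

Fix $h>0$ and $L\in\N$. For $N\in\Nbar$, let $U_N:\R^d\to(-\infty,\infty]$ be a potential and $G_N:\R^d\to\R^d$ a proposal field. Limiting objects carry the index $\infty$, which we usually omit. Let $K:\R^d\to\R$ be the kinetic energy and $v:\R^d\to\R^d$ the velocity. All these maps are measurable. The half-kick, drift, and flip act on $z=(x,p)\in\R^{2d}$ by
\begin{equation}
\Pcal_Nz=\left(x,p-\tfrac h2G_N(x)\right),
\qquad
\Qcal z=(x+hv(p),p),
\qquad
\Rcal z=(x,-p).
\label{eq:stages}
\end{equation}
With $\Hcal_N(x,p)=U_N(x)+K(p)$, the leapfrog step, proposal, and acceptance probability are
\begin{equation}
\Phi_N=\Pcal_N\circ\Qcal\circ\Pcal_N,
\qquad
\Psi_N=\Rcal\circ\Phi_N^L,
\qquad
\alpha_N(z)=1\wedge e^{\Hcal_N(z)-\Hcal_N(\Psi_Nz)},
\label{eq:proposal}
\end{equation}
where $\alpha_N(z)=1$ if $\Hcal_N(z)=\infty$. The Metropolis kernel is
\begin{equation}
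M_N(z,\cdot)=\alpha_N(z)\,\delta_{\Psi_Nz}+[1-\alpha_N(z)]\,\delta_z.
\label{eq:kernel}
\end{equation}

Exactness \cite[Theorem~3.1]{DengYang2026} is an instance of the involution principle of \cite{GlattHoltzEtAl,Tierney1998}.

\begin{proposition}[Exactness]
\label{prop:exactness}
If $v$ is odd and $w=e^{-\Hcal_N}$ has a finite positive integral, then $M_N$ is reversible for the probability measure proportional to $w(z)\,dz$.
\end{proposition}

\begin{proof}
By Tonelli's theorem, each map in \eqref{eq:stages} preserves Lebesgue measure. Conjugation by $\Rcal$ inverts $\Pcal_N$ and $\Qcal$, and hence inverts their palindromic product $\Phi_N^L$. So $\Psi_N$ is a measure-preserving involution. It leaves $w\alpha_N=w\wedge(w\circ\Psi_N)$ invariant, so the substitution $z\mapsto\Psi_Nz$ shows that the accepted part of $w(z)\,dz\,M_N(z,dz')$ is symmetric in $(z,z')$. The remaining part is supported on $z=z'$.
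\end{proof}

\subsection{Joint convergence of proposals, acceptance probabilities, and kernels}
\label{subsec:convergence}

Equip the finite signed measures on $\R^{2d}$ with the bounded-Lipschitz norm
$$
\|\nu\|_{\BL}=\sup\left\{\left|\int f\,d\nu\right|:\ \|f\|_\infty+\operatorname{Lip}(f)\leq1\right\}.
$$
The map $z\mapsto\delta_z$ is continuous for this norm, because $\|\delta_z-\delta_{z'}\|_{\BL}\leq|z-z'|$.

\begin{theorem}[Resolution stability]
\label{thm:main}
Let $v$ and $K$ be continuous. On an open set $\Omega\subset\R^d$, suppose that $G$ and $U$ are finite and continuous, and that $G_N\to G$ and $U_N\to U$ locally uniformly. Let $C\subset\R^{2d}$ be compact, with
\begin{equation}
\Phi^\ell(C)\subset\Omega\times\R^d,
\qquad
\ell=0,\ldots,L;
\label{eq:domain}
\end{equation}
this is no restriction when $\Omega=\R^d$. Then, uniformly for $z\in C$,
\begin{gather}
|\Phi_N^Lz-\Phi^Lz|=|\Psi_Nz-\Psi z|\longrightarrow0,
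\label{eq:proposal-limit}
\\
|\alpha_N(z)-\alpha(z)|\longrightarrow0,
\qquad
\|M_N(z,\cdot)-M(z,\cdot)\|_{\BL}\longrightarrow0.
\label{eq:kernel-limit}
\end{gather}
In particular, $M_Nf\to Mf$ uniformly on $C$ for every bounded Lipschitz $f$. The limit \eqref{eq:proposal-limit} needs no hypothesis on $U_N$, $U$, or $K$.
\end{theorem}

\begin{proof}
Give $\Nbar$ its usual topology, with metric $|2^{-N}-2^{-N'}|$. For $x\in\Omega$, as $(N,x')\to(\infty,x)$,
$$
G_N(x')-G(x)=[G_N(x')-G(x')]+[G(x')-G(x)]\longrightarrow0,
$$
and likewise for $U_N$. Hence $\Hcal_N(z)$ and the two maps
$$
(N,z)\longmapsto(N,\Pcal_Nz),
\qquad
(N,z)\longmapsto(N,\Qcal z)
$$
are jointly continuous in $(N,z)$ at every point with $N=\infty$ and position in $\Omega$.

Let $z\in C$. The trajectory from $(\infty,z)$ visits only such points, by \eqref{eq:domain} and because kicks and flips do not move the position. The composition $\Psi_Nz$ is therefore jointly continuous at $(\infty,z)$. So are the two energies in \eqref{eq:proposal}, which in particular are finite nearby. Formulas \eqref{eq:proposal} and \eqref{eq:kernel} apply only continuous operations to these quantities. Thus the map
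$$
F(N,z)=\bigl(\Psi_Nz,\ \alpha_N(z),\ M_N(z,\cdot)\bigr),
$$
from $\Nbar\times\R^{2d}$ to a product of normed spaces, is continuous at each point of $\{\infty\}\times C$.

If $F(N,\cdot)$ did not converge to $F(\infty,\cdot)$ uniformly on $C$, there would be $N_k\to\infty$ and $z_k\in C$ with $\|F(N_k,z_k)-F(\infty,z_k)\|$ bounded away from zero. Along a subsequence $z_k\to z\in C$, and then both terms tend to $F(\infty,z)$, a contradiction. This proves \eqref{eq:proposal-limit} and \eqref{eq:kernel-limit}. The argument for the first component of $F$ does not involve the energies.
\end{proof}

Theorem~\ref{thm:main} contains Theorems~3.3 and~3.4 of \cite{DengYang2026}. In the unconstrained case, take $\Omega=\R^d$. When positions are restricted to the positive orthant, take $\Omega$ to be the open orthant. Admissibility then places $\Phi^\ell(C)$, $0\leq\ell\leq L$, in a compact set whose positions lie in $\Omega$, which implies \eqref{eq:domain}. As in that paper, $G_N$ and $U_N$ may be discontinuous for finite $N$. The local acceptance bound noted there also follows: $\alpha$ is continuous and positive on $C$, so $\alpha_N\geq\frac12\min_C\alpha>0$ on $C$ for large $N$.

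\subsection{Comparison with the classical half-kick}

For continuous $\phi$ and $V\in C^1$, Theorem~\ref{thm:main} applies to both fields in \eqref{eq:split-fields}, with $\Omega=(0,\infty)$ and any measurable extensions outside $\Omega$. It applies at every fixed step size.

By contrast, take $G_N=U_N'$ with $\kappa\neq0$, under the assumptions of \eqref{eq:force-growth}. At a common step size $h_N$, the half-kicks at levels $N$ and $N-1$ differ by the momentum shift $-\frac12\kappa h_N(W_N'-W_{N-1}')$. For any probability law $\gamma$ of the momentum, their distance in $L^2((0,1)\times\R,dx\otimes\gamma)$ is therefore
$$
\tfrac12|\kappa|h_N(ab)^N\zeta_N.
$$
This diverges for a fixed step size and tends to zero only if $h_N(ab)^N\to0$, which is \cite[Theorem~3.5]{DengYang2026}.

\section{Conclusion}
\label{sec:conclusion}

Resolution stability of a Metropolized leapfrog step is a consequence of joint continuity in the resolution and the starting point. That continuity can be read from the defining formulas along one limiting trajectory. The theorem of Deng and Yang follows with no common containing set and no intermediate uniform estimates. Like the original, the result is qualitative and keeps $h$ and $L$ fixed. Conclusions about long-time behavior require further ergodicity assumptions, such as those in \cite{RudolfSchweizer2018}.

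\end{document}
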